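\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{prop}[mythm]{Proposition}
\newtheorem{lem}[mythm]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\avg}{avg}

\title{Minimum-Norm Interpolation with Deep ReLU Networks\\ is Inconsistent in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that interpolation of noisy data by a ReLU network of minimal weight norm is inconsistent, for every fixed depth $L\ge3$ and every fixed input dimension $d\ge 9$. The widths are unrestricted and all layers are optimized, so the network is not in a kernel regime. The lower bound extends to interpolants whose norm is within a constant factor of the minimum, to any data-dependent weight decay that brings the training error a constant below the noise level, and to maximum-margin classification. The reason is that a consistent interpolant has to memorize the locations of the training inputs, and the norm that suffices to memorize the labels is too small for this.
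\end{abstract}

\section{Introduction}

Can a deep network that chooses its own features fit noisy labels exactly and still learn the regression function? Consider ReLU networks of depth $L$ and arbitrary widths,
\begin{equation}\label{eq:net}
f_\theta(x)=W_L\,\sigma\big(W_{L-1}\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_{L-1}\big)+b_L,\qquad \sigma(z)=\max(z,0),
\end{equation}
trained with weight decay:
\begin{equation}\label{eq:wd}
\min_\theta\ \frac1n\sum_{i=1}^n(f_\theta(X_i)-Y_i)^2+\lambda\|\theta\|^2,\qquad \|\theta\|^2=\sum_{l=1}^L\|W_l\|_F^2 .
\end{equation}
The ridgeless version of this problem is minimum-norm interpolation,
\begin{equation}\label{eq:mni}
R_n=\inf\big\{\|\theta\| \ :\ f_\theta(X_i)=Y_i,\ i=1,\dots,n\big\}.
\end{equation}

\citet{RZ} proved that minimum-norm interpolation with the Laplace kernel is inconsistent in fixed odd dimension, however the bandwidth is tuned. Their first reason for choosing that kernel was its observed similarity to ReLU networks \citep{BMM}. The result has since been extended to other kernels \citep{Buchholz,BBP}, including neural tangent kernels of deep networks \citep{Haas}, and to a range of non-Hilbertian Sobolev norms \citep{KSNM}. For networks of minimal norm, the inconsistency results we know of concern one hidden layer and one-dimensional inputs \citep{KYS,JVS}. In very high dimension, networks with one hidden layer can overfit benignly \citep{KYS}.

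These results do not decide the question for \eqref{eq:mni}. A deep network can be viewed as a kernel method in which the whole kernel, and not only its bandwidth, is selected from the data, labels included. Well-chosen kernels \emph{do} interpolate consistently in fixed dimension, by adding narrow spikes to a smooth fit \citep{Haas}. Feature learning might therefore find such a kernel. We prove that norm minimization does not.

The Sobolev arguments rest on a local inequality of Morrey type: each spike consumes a definite amount of norm, and these amounts add up. This fails for networks, where one neuron can serve many distant spikes. Moreover, the cost that weight decay assigns to a function is no longer convex when $L\ge3$ \citep{OP}. The width-free bounds of \citet{NTS} and \citet{GRS} ignore the effect of a fixed dimension. Sharp entropy estimates are available for one hidden layer \citep{SX}, and the effect of depth on norm-bounded classes is studied by \citet{NN} and in \citet{DS}. Our problem calls for more than an entropy exponent. Narrowing all spikes by a constant factor changes the required norm by only a constant factor, so no logarithm may be lost. We also need to control a network on the small sets where its spikes would be.

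Informally, the main theorem says that if the labels are noisy, then with probability close to $1$ every solution $\widehat f$ of \eqref{eq:mni} satisfies
\[
\E_{X\sim\cP}\big(\widehat f(X)-f_0(X)\big)^2\ \ge\ \Omega_{d,L}(1),
\]
where $\cP$ is the distribution of the inputs and $f_0$ is the regression function.

\section{Main Theorem}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ copies of $(X,Y)$. Assume that $|Y|\le1$ and that the distribution $\cP$ of $X$ has a density on $\Omega=[0,1]^d$ bounded above by $C_\rho$. Put
\[
f_0(x)=\E[Y\mid X=x],\qquad v_0=\E(Y-f_0(X))^2 .
\]
No smoothness of $f_0$ is assumed. The infimum in \eqref{eq:mni} is over all finite widths.

\begin{mythm}\label{thm:main}
Fix $d\ge9$, $L\ge3$, $A\ge1$ and $\eta>0$. There is $c=c(d,L,A,\eta,C_\rho)>0$ such that, with probability at least $1-O(n^{-1/4})$, every network of depth $L$ with
\begin{equation}\label{eq:hyp}
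\|\theta\|\le A R_n\qquad\text{and}\qquad \frac1n\sum_{i=1}^n(f_\theta(X_i)-Y_i)^2\le v_0-\eta
\end{equation}
satisfies
\[
\E_{X\sim\cP}(f_\theta(X)-f_0(X))^2\ge c .
\]
In particular, minimum-norm interpolation is inconsistent whenever $v_0>0$.
\end{mythm}

\begin{mythm}\label{thm:class}
Fix $d\ge9$, $L\ge3$ and $A\ge1$. Suppose that $Y\in\{\pm1\}$ and $\cP(0<|f_0|<1)>0$. There is $c>0$, independent of $n$, such that with probability at least $1-O(n^{-1/4})$, every network of depth $L$ with $\|\theta\|\le AR_n$ and $\min_iY_if_\theta(X_i)\ge1$ has classification error at least $c$ above the Bayes error.
\end{mythm}

\begin{remark}
Every minimizer of \eqref{eq:wd} with $\lambda>0$ has $\|\theta\|\le R_n$. Hence Theorem~\ref{thm:main} applies to all $\lambda$ at once: no data-dependent choice of weight decay can both overfit and be consistent. A maximum-margin network, normalized to have margin $1$, also has $\|\theta\|\le R_n$ and is covered by Theorem~\ref{thm:class}. Both theorems hold, with the same proof, if the biases are included in $\|\theta\|$.
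\end{remark}

\begin{remark}
The condition $d\ge9$ is used in the choice of $\beta$ in Appendix~\ref{app:depth} and for the closest pairs of inputs in Appendix~\ref{app:sep}. Smaller dimensions are not covered. We also make no claim about $d$ or $L$ growing with $n$, or about stationary points whose norm is far from minimal.
\end{remark}

The proof counts information. A consistent interpolant is close to $f_0$ at most points and far from $f_0$ at the noisy training points. Shown $K$ candidates for such an input, it can tell which one was in the sample. It therefore stores order $n\log K$ bits, for every constant $K$. We show that a network with $\|\theta\|=O(R_n)$ can be described on most of the $nK$ candidates with $O(n(\log K)^\alpha)$ bits, where $\alpha<1$.

\section{Proof}
\subsection{Outline}

\begin{enumerate}[(i)]
\item Every neuron is a difference of convex Lipschitz functions. As a result, once a layer is frozen, the functions linear in that layer have no more entropy than a Sobolev ball of order $\frac{d+3}{2}$, whatever the layers below it compute (Appendix~\ref{app:struct}).
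\item Using this bound and repeated subsampling of neurons, we cover the class of deep networks in a norm that is locally $L^q$. The entropy has no logarithmic factors and grows sublinearly in $q$ (Appendix~\ref{app:cover}).
\item Taking $q\asymp\log K$, we deduce that networks below a certain norm threshold cannot have narrow spikes at many training points.
\item We construct an interpolant whose norm is within a constant of the same threshold. Three layers suffice for this (Appendix~\ref{app:upper}).
\end{enumerate}

To state the last two steps, let $\cF_L$ be the class of bias-free depth-$L$ networks on the input $(x,1)/\sqrt{d+1}$ whose matrices all have Frobenius norm at most $1$. Set
\begin{equation}\label{eq:exp}
p_0=\frac{2d}{d+3},\qquad \gamma=2-p_0=\frac6{d+3},\qquad s=\frac d2+\gamma,\qquad p=\frac ds,\qquad \alpha=1-\frac p2 .
\end{equation}
Then $1<p_0<p<2$ and $0<\alpha<1/2$.

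\begin{prop}[Cost of interpolation]\label{prop:upper}
With probability at least $1-O(n^{-1/4})$ there is $f\in Cn^{1/p}\cF_L$ with $f(X_i)=Y_i$ for all $i$. Here $C=C(d,L,C_\rho)$.
\end{prop}

\begin{prop}[No spikes]\label{prop:spikes}
Fix $A,\eta>0$ and a measurable $t:\Omega\to\R\cup\{+\infty\}$. There is $c=c(d,L,A,\eta,C_\rho)>0$ such that, with probability at least $1-O(e^{-n})$, every $f\in\R+An^{1/p}\cF_L$ satisfies
\[
\#\{i: f(X_i)\ge t(X_i)+\eta\}\ge\eta n\quad\Longrightarrow\quad\cP(f>t)>c .
\]
\end{prop}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:class}]
Lemma~\ref{lem:norm} relates $\|\theta\|$ to $\cF_L$. Together with Proposition~\ref{prop:upper} it gives $R_n^L=O(n^{1/p})$, and shows that $\|\theta\|\le AR_n$ implies $\pm f_\theta\in\R+A'n^{1/p}\cF_L$ for a constant $A'$.

For Theorem~\ref{thm:main}, apply Proposition~\ref{prop:spikes} with $\eta'=\eta/20$ to $\pm f_\theta$ and $t=\pm f_0+\eta'$, and let $c'$ be the resulting constant. Suppose $\E(f_\theta-f_0)^2\le c'\eta'^2$. Then $\cP(|f_\theta-f_0|>\eta')\le c'$, so $|f_\theta-f_0|<2\eta'$ at all but $2\eta'n$ training points. The variables $\xi_i=Y_i-f_0(X_i)$ satisfy $|\xi_i|\le2$, so the training error is at least $\frac1n\sum_i\xi_i^2-16\eta'$. By Hoeffding's inequality this exceeds $v_0-\eta$ outside an event of exponentially small probability, which contradicts \eqref{eq:hyp}.

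For Theorem~\ref{thm:class}, we may assume by symmetry that $S=\{\kappa\le f_0\le1-\kappa\}$ has positive probability for some $\kappa>0$. Let $\eta=\kappa\cP(S)/4$. Outside an event of exponentially small probability, at least $\eta n$ training points lie in $S$ and have label $-1$. At these points $-f_\theta\ge1$. Apply Proposition~\ref{prop:spikes} to $-f_\theta$, with $t=0$ on $S$ and $t=+\infty$ elsewhere. It gives $\cP(S\cap\{f_\theta<0\})>c'$, so the excess error is at least $\kappa c'$.
\end{proof}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm on $\Omega$. Unless indicated otherwise, the constants $C$ and those hidden in $\lesssim$ depend only on $d$ and the depth. Constants $C_q$ may also depend on $q$. The covering number of a set $S$ at radius $r$ is $N(S,\|\cdot\|,r)$. Centers can be taken in $S$ at the price of doubling $r$.

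Define classes of feature maps, of arbitrary finite widths, by
\[
\cH_0=\{x\mapsto(x,1)/\sqrt{d+1}\},\qquad \cH_l=\{\sigma(Wh):h\in\cH_{l-1},\ \|W\|_F\le1\}.
\]
All these maps are $1$-Lipschitz and bounded by $1$ on $\Omega$. Let $\cF_l^k$ be the class of $\R^k$-valued functions $Wh$ with $h\in\cH_{l-1}$ and $\|W\|_F\le1$, so that $\cF_l=\cF_l^1$. For a feature map $h$, put
\[
B(h)=\{w\cdot h:|w|\le1\},\qquad V_k(h)=\conv\{a\,\sigma(g):a\in\R^k,\ |a|\le1,\ g\in B(h)\}.
\]

Let $\cQ_j$ be the partition of $\Omega$ into $m=2^{jd}$ cubes of side $2^{-j}$. Given a probability measure $\nu_Q$ on each cube and an exponent $q\ge2$, define for vector-valued $u$
\begin{equation}\label{eq:norm}
\|u\|^2=\avg_{Q\in\cQ_j}\Big(\int|u|^q\,d\nu_Q\Big)^{2/q}.
\end{equation}

\subsection{Control of Spikes}

The main estimate is the following. It is proved in Appendix~\ref{app:cover}.

\begin{prop}\label{prop:cover}
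Let $\|\cdot\|$ be any seminorm of the form \eqref{eq:norm}, with $q$ a power of two. For all $l,k\ge1$ and $\eps\ge m^{-1/p}$,
\[
\log N(\cF_l^k,\|\cdot\|,C\eps)\le C(k+q)^\alpha\eps^{-p}+C_q\,k\,\eps^{-p_0},
\]
where $C$ depends only on $d$ and $l$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:spikes}]
We will choose a large constant $\Lambda$, and then a large power of two $q$ such that $K=2^q\ge\Lambda$. Put $c=1/(2K)$, and choose $j$ with $m=2^{jd}\in[\Lambda n,2^d\Lambda n)$.

Draw an array $Z=(Z_{i,a})_{i\le n,\,a\le K}$ i.i.d.\ from $\cP$, and independent uniform indices $a_i\in[K]$. Realize the sample as $X_i=Z_{i,a_i}$. Let $\nu_Q$ be uniform on the array points in $Q$, and arbitrary if there are none. Proposition~\ref{prop:cover} with $\eps=m^{-1/p}$ gives a cover $\mathcal C$ of $An^{1/p}\cF_L$, depending on $Z$ only, with
\[
\text{radius } r=CA(n/m)^{1/p},\qquad \log|\mathcal C|\le Cq^\alpha m+C_qm^{p_0/p}.
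\]

\paragraph{Estimate A: bad cubes.}
Write $f=b+f_1$ with $b\in\R$ and $f_1\in An^{1/p}\cF_L$, and take $\tilde f\in\mathcal C$ with $\|f_1-\tilde f\|\le r$. Call $Q$ \emph{bad} if it contains more than $K^2$ array points or if $\|f_1-\tilde f\|_{L^q(\nu_Q)}>\eta/12$. Since $(K^2)^{1/q}=4$,
\begin{equation}\label{eq:good}
|f-b-\tilde f|\le\eta/3\quad\text{at every array point in a good cube.}
\end{equation}
The number of bad cubes is at most $n/K+144\,mr^2/\eta^2\le\kappa n$, where $\kappa=C_{A,\eta}\Lambda^{1-2/p}$ does not depend on $q$.

Let $E_1$ be the event that some set of at most $\kappa n$ cubes contains $\eta n/2$ or more training points. As $p<2$, both $\kappa$ and $\kappa\log(\Lambda/\kappa)$ tend to $0$ when $\Lambda\to\infty$. We can therefore fix $\Lambda$ so that a union bound gives
\[
\mathbb P(E_1)\le\big(e2^d\Lambda/\kappa\big)^{\kappa n}\,2^n\,(C_\rho\kappa/\Lambda)^{\eta n/2}\le e^{-n}.
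\]

\paragraph{Estimate B: spikes reveal the sample.}
Let $E$ be the event that some $f$ in the class has $\cP(f>t)\le c$ while $f\ge t+\eta$ at $\eta n$ or more training points. Condition on a sample in $E$ and fix such an $f$. The unselected array points are independent of the sample. By Markov's inequality, with probability at least $1/2$ at most $n$ of them satisfy $f>t$. Suppose that this happens and that $E_1$ does not, and let
\[
S=\{(i,a): Z_{i,a}\text{ is in a good cube and } b+\tilde f(Z_{i,a})>t(Z_{i,a})+\eta/2\}.
\]
By \eqref{eq:good}, $|S|\le2n$ and $S$ contains at least $\eta n/2$ of the selected pairs $(i,a_i)$.

\paragraph{Estimate C: counting.}
Now condition on $Z$ instead. The set $S$ is determined by $\tilde f$, the set of bad cubes and the threshold $b$. It thus belongs to a family, depending only on $Z$, of at most $|\mathcal C|\,2^m(nK+1)$ sets. A fixed set of size at most $2n$ contains $\eta n/2$ or more selected pairs with probability at most $2^{2n}K^{-\eta n/2}$. Hence
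\[
\tfrac12\mathbb P(E)\le e^{-n}+\exp\Big(C_\Lambda q^\alpha n+C_{\Lambda,q}\,n^{p_0/p}-\tfrac{\log 2}{2}\,\eta qn\Big).
\]
Since $\alpha<1$ and $p_0<p$, we can fix $q$ so that the last term is $O(e^{-n})$.
\end{proof}

\appendix

\section{Structure of Norm-Bounded Networks}\label{app:struct}

\subsection{Normalization and Convexity}

\begin{lem}\label{lem:norm}
Every network \eqref{eq:net} satisfies $f_\theta\in\R+C\|\theta\|^L\cF_L$ on $\Omega$. Conversely, for $S>0$, every $f\in S\cF_L$ is computed by a network with $\sum_l(\|W_l\|_F^2+|b_l|^2)\le LS^{2/L}$.
\end{lem}

\begin{proof}
For the converse, multiply every matrix by $S^{1/L}$. For the first claim, use homogeneity to factor out $\prod_l\|W_l\|_F\le\|\theta\|^L$, so that we may assume $\|W_l\|_F=1$. (If some $W_l=0$, the function is constant.) Go through the hidden layers in order. If a preactivation is positive throughout $\Omega$, lower its bias until its minimum is $0$, and compensate in the biases of the next layer. If it is negative throughout $\Omega$, raise its bias until its maximum is $0$. The function on $\Omega$ is unchanged.

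Now each hidden preactivation vanishes somewhere in $\Omega$, and its Lipschitz constant is at most the norm of its row of $W_l$. The preactivation vectors are therefore bounded by $\sqrt d$, and $|b_l|\le2\sqrt d$ for $l<L$. Adding one constant unit to each hidden layer absorbs these biases into matrices of bounded Frobenius norm.
\end{proof}

Normalizing the rows of $W$ shows that every $h\in\cH_l$, $l\ge1$, has the form
\begin{equation}\label{eq:mu}
h=\big(\sqrt{\mu_j}\,\sigma(g_j)\big)_j,\qquad \sum_j\mu_j\le1,\qquad g_j\in B(h')\ \text{ for one } h'\in\cH_{l-1}.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:hull}
\cF_l^k\subset\bigcup_{h\in\cH_{l-2}}V_k(h)\qquad(l\ge2).
\end{equation}
Let $\cD$ be the set of differences $u^+-u^-$ of convex $1$-Lipschitz functions on $\R^d$. It is convex and symmetric, and it is closed under $\sigma$ because $\sigma(u^+-u^-)=\max(u^+,u^-)-u^-$. By \eqref{eq:hull} and induction, $\cF_l\subset\cD$ and $\sigma(\cF_l)\subset\cD$ for all $l$.

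\begin{lem}\label{lem:osc}
Let $u\in\cD$ and $r=2^{-j}$. There are numbers $0\le\omega_Q\le4$, $Q\in\cQ_j$, with $\avg_Q\omega_Q\lesssim r$, such that on each closed subcube of $\overline Q$ of side $r'$, the function $u$ is within $\sqrt d\,r'\omega_Q$ of an affine function.
\end{lem}

\begin{proof}
Treat each convex part $\psi$ separately, and let $\omega_Q\le2$ be the diameter of its set of subgradients on $\overline Q$. Only the bound on the average needs proof. Let $z$ be the center of $Q$, and put
\[
\Gamma_Q=\sum_{i=1}^d\big[\psi(z+2dre_i)+\psi(z-2dre_i)-2\psi(z)\big].
\]
Subtract from $\psi$ a supporting affine function at $z$. The result takes values in $[0,\Gamma_Q]$ on the convex hull of the points $z\pm2dre_i$, which contains the $r$-neighborhood of $Q$. Hence $\omega_Q\le2\Gamma_Q/r$. Along a row of cubes in direction $e_i$, the $i$th terms of $\Gamma_Q$ telescope to at most $8d^2r$. There are $r^{1-d}$ such rows, so $\avg_Q\Gamma_Q\lesssim r^2$.
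\end{proof}

\subsection{Entropy over a Frozen Layer}

The next proof combines the partition used by \citet{Dudley} to approximate convex bodies with the small-ball method of \citet{KL}.

\begin{lem}\label{lem:ball}
For all $l\ge0$, $h\in\cH_l$ and $\delta>0$, we have $\log N(B(h),\|\cdot\|_\infty,\delta)\lesssim\delta^{-p_0}$.
\end{lem}

\begin{proof}
The cases $\delta\ge1$ and $l=0$ are immediate. Otherwise use \eqref{eq:mu}, and write $\varphi_j=\sigma(g_j)=\varphi_j^+-\varphi_j^-$. Fix subgradient selections $\nabla\varphi_j^\pm$, and put
\[
\psi_j=\varphi_j^++\varphi_j^-,\qquad U(x)=\sum_j\mu_j\nabla\psi_j(x).
\]
The \emph{cells} of level $i\ge0$ are the nonempty preimages in $\Omega$ of dyadic cubes of side $2^{-i}$ under the bounded map $x\mapsto x+U(x)$. They form nested partitions with $O(2^{id})$ cells. Since $(U(x)-U(y))\cdot(x-y)\ge0$, two points of one cell satisfy both $|x-y|\lesssim2^{-i}$ and $|U(x)-U(y)|\lesssim2^{-i}$. For such points, convexity gives
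\[
|\varphi_j(x)-\varphi_j(y)-\nabla\varphi_j(y)\cdot(x-y)|\le\tau_j:=(\nabla\psi_j(x)-\nabla\psi_j(y))\cdot(x-y).
\]
Here $0\le\tau_j\lesssim2^{-i}$ and $\sum_j\mu_j\tau_j\lesssim4^{-i}$, so $\sum_j\mu_j\tau_j^2\lesssim8^{-i}$. Fixing one point $y$ in each cell, we obtain a map $h^{(i)}$, affine on each cell of level $i$, with $|h-h^{(i)}|\lesssim2^{-3i/2}$ on $\Omega$. Put $h^{(-1)}=0$.

In each cell choose the vertices of a simplex whose volume, within the affine hull of the cell, is at least half the largest possible. All points of the cell then have barycentric coordinates bounded by $2$. Let $A_i$ be the set of values of $h^{(i)}-h^{(i-1)}$ at the chosen vertices of level $i$. It consists of $O(2^{id})$ vectors of length $O(2^{-3i/2})$, and
\[
\|w\cdot h\|_\infty\lesssim\sum_{i\ge0}\max_{v\in A_i}|w\cdot v|\qquad\text{for all }w.
\]

Let $G$ be a standard Gaussian vector. The inequality of \citet{Sidak} states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Fix an integer $J\ge0$ and apply it to the slabs $|G\cdot v|\le2^{-3J/2-|i-J|/2}$, $v\in A_i$, $i\ge0$. The negative logarithm of the measure of one slab is $O(1+J-i)$ for $i\le J$, and $O(\exp(-4^{i-J}/C))$ for $i>J$. Hence the symmetric set $S=\{w:\|w\cdot h\|_\infty\le C2^{-3J/2}\}$ has $\mathbb P(G\in S)\ge\exp(-C'2^{Jd})$.

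Let $\lambda=2^{Jd/2}$. If the functions $w_1\cdot h,\dots,w_N\cdot h$, with $|w_a|\le1$, are more than $2C2^{-3J/2}/\lambda$ apart, then the sets $\lambda w_a+S$ are disjoint. By symmetry of $S$, each has Gaussian measure at least $e^{-\lambda^2/2}\,\mathbb P(G\in S)$. Thus $\log N\lesssim2^{Jd}$ at a separation of order $2^{-J(d+3)/2}$.
\end{proof}

\subsection{A Coarse Description of the Lower Layers}

\begin{lem}\label{lem:list}
For $0<\delta\le1$ there is a list $\mathcal L\subset\cH_l$ with $\log|\mathcal L|\lesssim\delta^{-4}\log^2(2/\delta)$ and the following property. For every $h\in\cH_l$ there is $\hat h\in\mathcal L$ such that each $g\in B(h)$ is within $\delta$ of $B(\hat h)$ in $\|\cdot\|_\infty$.
\end{lem}

\begin{proof}
We may assume $l\ge1$. By \eqref{eq:hull} and the contraction principle, $\cF_l$ has Rademacher complexity $O(N^{-1/2})$ on any $N$ points. By \eqref{eq:mu}, the kernels $K_h(x,y)=h(x)\cdot h(y)$ lie in the convex hull of the products $\sigma(g(x))\sigma(g(y))$, $g\in\cF_l$. Using $2ab=(a+b)^2-a^2-b^2$ and contraction again, the class of kernels has Rademacher complexity $O(N^{-1/2})$ on any $N$ points of $\Omega^2$. Its fat-shattering dimension is therefore $\mathrm{fat}(\tau)\lesssim\tau^{-2}$.

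By \citet{ABCH}, a $[-1,1]$-valued class restricted to $N$ points has supremum-norm entropy $O\big((1+\mathrm{fat}(\tau/4))\log^2(2N/\tau)\big)$ at radius $\tau\le1$. The kernels are uniformly Lipschitz, so we may apply this on a grid with $N\lesssim\tau^{-2d}$ points. Taking $\tau\asymp\delta^2$ gives a list of the stated size in which every $h$ has a representative with $\sup|K_h-K_{\hat h}|\le\delta^2$.

For every signed measure $\pi$ on $\Omega$ of total variation $1$,
\[
\sup_{g\in B(h)}\int g\,d\pi=\Big(\iint K_h\,d\pi\,d\pi\Big)^{1/2}\le\sup_{g\in B(\hat h)}\int g\,d\pi+\delta .
\]
The claim follows from the Hahn--Banach theorem.
\end{proof}

\section{Bounds on Covering Numbers}\label{app:cover}

\subsection{Repeated Subsampling}

Consider a seminorm of the form \eqref{eq:norm}. In this subsection the measures $\nu_Q$ may live on arbitrary sets. For vector-valued functions $v_j$ and independent random signs $s_j$,
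\begin{equation}\label{eq:type}
\E\Big\|\sum_js_jv_j\Big\|^2\le q\,\Big\|\Big(\sum_j|v_j|^2\Big)^{1/2}\Big\|^2\le q\sum_j\|v_j\|^2 .
\end{equation}
The first step uses the Jensen and Khintchine--Kahane inequalities, and the second uses the triangle inequality in $L^{q/2}$.

The next lemma is a multiscale form of Maurey's sampling argument \citep{Pisier}, in the spirit of \citet{BP} and \citet{CKP}. It allows the dictionary to vary, and asks only for joint covers of tuples drawn from one dictionary. This is how we use the fact that the neurons of a layer share all the layers below them. Sums over $T$ run over powers of two.

\begin{lem}\label{lem:halve}
Let $\mathfrak D$ be a collection of sets of real functions of norm at most $R$, and let $T_-\le T_+$ be powers of two. Suppose that for each power of two $T\in[T_-,T_+]$, the set
\[
\big\{T^{-1/2}(\varphi_1,\dots,\varphi_T):\ \varphi_1,\dots,\varphi_T\in D\text{ for some }D\in\mathfrak D\big\}
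\]
has a $\delta_T$-cover of size at most $e^{E_T}$. Then $\bigcup_{D\in\mathfrak D}\conv\{a\varphi:a\in\R^k,\ |a|\le1,\ \varphi\in D\}$ has a cover with
\[
\text{radius}\ \lesssim\ \delta_{T_-}+\sqrt q\,\Big(\frac R{\sqrt{T_+}}+\sum_T\frac{\delta_T}{\sqrt T}\Big),\qquad
\text{log-size}\ \lesssim\ kT_++\sum_TE_T .
\]
\end{lem}

\begin{proof}
The unit ball of $\R^k$ is contained in twice the convex hull of a $\frac12$-net of size at most $5^k$. At the cost of a factor $2$, we may assume that all vectors $a$ belong to this net. Given $u$ in one of the convex hulls, sample $T_+$ of its terms independently. By symmetrization and \eqref{eq:type}, some realization satisfies
\[
\Big\|u-\avg_{j\le T_+}a_j\varphi_j\Big\|\le2R\sqrt{q/T_+}.
\]

Start from $S_{T_+}=[T_+]$. Given an index set $S_T$ of size $T$, use the cover to choose functions $(\varphi_j^T)_{j\in S_T}$ whose errors $e_j=\varphi_j-\varphi_j^T$ satisfy $\|(\avg_{S_T}e_j^2)^{1/2}\|\le\delta_T$. If $T>T_-$, split $S_T$ into pairs and keep one random element of each pair to form $S_{T/2}$. Then
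\[
\avg_{S_T}a_j\varphi_j-\avg_{S_{T/2}}a_j\varphi_j
=\Big(\avg_{S_T}a_j\varphi^T_j-\avg_{S_{T/2}}a_j\varphi^T_j\Big)+\frac1T\sum_{\text{pairs }\{j,j'\}}\pm(a_je_j-a_{j'}e_{j'}),
\]
with independent signs. By the first inequality in \eqref{eq:type}, the last term has norm at most $\delta_T\sqrt{2q/T}$ for some choice of $S_{T/2}$. At the final level $T=T_-$, the Cauchy--Schwarz inequality gives $\|\avg_{S_T}a_je_j\|\le\delta_{T_-}$.

Adding these relations approximates $u$, within the stated radius, by a function determined by the vectors $a_j$, the sets $S_T$ and the chosen cover elements. There are at most $5^{kT_+}\prod_T2^Te^{E_T}$ such functions.
\end{proof}

\subsection{Two Layers over a Frozen Layer}

\begin{lem}\label{lem:two}
For every seminorm \eqref{eq:norm}, every $h\in\cH_l$, $k\ge1$ and $\eps\ge m^{-1/p}$,
\[
\log N(V_k(h),\|\cdot\|,C\eps)\lesssim k^\alpha\eps^{-p}+k\eps^{-p_0}.
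\]
The constants do not depend on $q$.
\end{lem}

\begin{proof}
For $\eps>1$ the cover $\{0\}$ suffices. For $\eps\le1$, let $M=\max\{(\eps\sqrt k)^{-p},\eps^{-p_0}\}\in[1,m]$. The desired bound is $O(kM)$. Let $j_0$ be the largest integer with $2^{j_0d}\le M$, and let $r=2^{-j_0}$. Since $1+2\gamma/d=2/p$ and $1+3/d=2/p_0$,
\begin{equation}\label{eq:balance}
(r^{2\gamma}+kr^3)/\eps^2\lesssim kM .
\end{equation}
As $2^{j_0d}\le m$, the seminorm \eqref{eq:norm} is dominated by $\|u\|_*=(\avg_{Q\in\cQ_{j_0}}\sup_Q|u|^2)^{1/2}$.

Let $P_j$ be the linear operator that, on each cube of $\cQ_j$, interpolates by an affine function at the lowest vertex and its $d$ neighbors. Put $\Delta_i=P_{j_0+i+1}-P_{j_0+i}$. For Lipschitz $u$, the series $u=P_{j_0}u+\sum_{i\ge0}\Delta_iu$ converges uniformly. We cover each set $\Delta_iV_k(h)$ separately.

\paragraph{One neuron.}
Fix $i$, and let $b=r^22^{-i}$. For $g\in B(h)$ put $\varphi_g=\Delta_i\sigma(g)$. The operator $\Delta_i$ is local, is bounded in the supremum norm, and annihilates affine functions. Lemma~\ref{lem:osc} therefore gives $\sup_Q|\varphi_g|\lesssim r2^{-i}\omega_Q$ for $Q\in\cQ_{j_0}$. Consequently
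\[
\avg_Q\sup_Q|\varphi_g|\lesssim b,\qquad \|\varphi_g\|_*\le R:=Cr^{3/2}2^{-i}.
\]
If $\|g-g'\|_\infty\le bx$, then $\|\varphi_g-\varphi_{g'}\|_\infty\lesssim bx$. Combined with the first bound, this gives $\|\varphi_g-\varphi_{g'}\|_*\lesssim b\min(x,\sqrt x)$. By Lemma~\ref{lem:ball}, for every $x>0$ the dictionary $\{\varphi_g\}$ has a cover of radius $Cb\min(x,\sqrt x)$ and log-size $C(bx)^{-p_0}$.

\paragraph{One scale.}
A function in the range of $\Delta_i$ is affine on $2^{(i+1)d}$ subcubes of each $Q\in\cQ_{j_0}$. The supremum of its length on $Q$ is thus a maximum over $2^{(i+2)d}$ vertex values. On such functions, $\|\cdot\|_*$ is within a factor $2$ of a seminorm of the form \eqref{eq:norm} with exponent $(i+2)d$, and Lemma~\ref{lem:halve} applies.

Let $\eps_i=\eps2^{-i\gamma/4}$ and $J=b^2/\eps_i^2$. If $R\le\eps_i$, use the cover $\{0\}$. This is the case for all large $i$. Otherwise take $T_-=1$ and $T_+\asymp R^2/\eps_i^2$. Since $1<p_0<2$, we can fix exponents with $\frac12<\vartheta_-<\frac1{p_0}<\vartheta_+<1$. Set
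\[
x_T=(T/J)^{\vartheta_-}\ \text{ for } T\le J,\qquad x_T=(T/J)^{\vartheta_+}\ \text{ for } T>J.
\]
Covering each coordinate of a tuple separately gives $\delta_T=Cb\min(x_T,\sqrt{x_T})$ and $E_T=CT(bx_T)^{-p_0}$. Both $\delta_T/\sqrt T$ and $E_T$ decay geometrically as $T$ moves away from $J$ in either direction. Hence
\[
\sum_T\frac{\delta_T}{\sqrt T}\lesssim\frac b{\sqrt J}=\eps_i,\qquad \sum_TE_T\lesssim Jb^{-p_0}=\frac{b^\gamma}{\eps_i^2}.
\]
So $\Delta_iV_k(h)$ has a cover in $\|\cdot\|_*$ of radius $C\sqrt{i+1}\,\eps_i$ and log-size $C(r^{2\gamma}2^{-i\gamma}+kr^34^{-i})/\eps_i^2$.

\paragraph{All scales.}
Sum over $i$ and use \eqref{eq:balance}. We obtain a finite set $\mathcal C$ with $\log|\mathcal C|\lesssim kM$ such that $V_k(h)$ lies within $C_1\eps$ of $\mathcal C+\operatorname{range}(P_{j_0})$, where $C_1\ge1$. The range has dimension at most $(d+1)kM$.

We now return to the seminorm $\|\cdot\|$. Consider the elements of $V_k(h)$ that lie in one ball of radius $4C_1\eps$ and use one given element of $\mathcal C$. Their components in the range form a set of diameter at most $10C_1\eps$, which is covered by $e^{CkM}$ balls of radius $C_1\eps$. Therefore
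\[
\log N(V_k(h),\|\cdot\|,2C_1\eps)\le\log N(V_k(h),\|\cdot\|,4C_1\eps)+C(k^\alpha\eps^{-p}+k\eps^{-p_0}).
\]
Apply this at $\eps,2\eps,4\eps,\dots$ and sum the geometric series.
\end{proof}

\subsection{Induction on Depth}\label{app:depth}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Again we may assume $\eps\le1$. For $l=1$, a volume bound gives entropy at most $k(d+1)\log(3/\eps)\lesssim k\eps^{-p_0}$. Let $l\ge2$, and assume the claim at depth $l-1$ for all $k$. Since $d\ge9$, we can fix
\[
2<\beta<d/4,\qquad\text{and put}\qquad\delta=\eps^{\beta/s}\in[\eps,1].
\]
Take the list $\mathcal L\subset\cH_{l-2}$ of Lemma~\ref{lem:list}. As $4\beta/s<p$, we have $\log|\mathcal L|\lesssim\eps^{-p}$. By \eqref{eq:hull}, it suffices to fix $\hat h\in\mathcal L$ and cover the union of the sets $V_k(h)$ over all $h$ represented by $\hat h$.

By Lemma~\ref{lem:ball}, $B(\hat h)$ contains a $\delta$-net $\mathcal N$ with $\log|\mathcal N|\lesssim\delta^{-p_0}$. For each $g\in B(h)$ choose $\hat g\in\mathcal N$ with $\|g-\hat g\|_\infty\le2\delta$. Split each element of $V_k(h)$ as
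\[
\sum_j\lambda_ja_j\sigma(g_j)=\sum_j\lambda_ja_j\sigma(\hat g_j)+\sum_j\lambda_ja_j\big(\sigma(g_j)-\sigma(\hat g_j)\big).
\]
The first part lies in $V_k(\hat h)$, and Lemma~\ref{lem:two} covers it at the required cost.

For the second part, apply Lemma~\ref{lem:halve} to the dictionaries $D_h=\{\sigma(g)-\sigma(\hat g):g\in B(h)\}$, with
\[
R=2\delta,\qquad T_-=q,\qquad T_+\in[q\delta^2/\eps^2,\ 2q\delta^2/\eps^2).
\]
Put $\eps_T=\eps(T/q)^\vartheta$, where $0<\vartheta<1/2$ is chosen below. Then $\eps\le\eps_T\le\sqrt2\,\delta$. If $g_1,\dots,g_T$ belong to the same $B(h)$, then $T^{-1/2}(g_1,\dots,g_T)\in\cF_{l-1}^T$. Cover this tuple by the induction hypothesis at scale $\eps_T$, apply the contraction $\sigma$, and record the $\hat g_j$ exactly. This gives
\[
\delta_T=C\eps_T,\qquad E_T\le CT^\alpha\eps_T^{-p}+C_qT\eps_T^{-p_0},
\]
where the last term includes $T\log|\mathcal N|$. Since $\vartheta<1/2$, the radius in Lemma~\ref{lem:halve} is at most
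\[
C\eps+C\eps\sum_{T\ge q}(T/q)^{\vartheta-1/2}\lesssim\eps .
\]
It remains to bound three contributions to the log-size.

\begin{enumerate}[(a)]
\item We have $s\gamma\le3<2\beta$, so $\delta^2\le\eps^\gamma$ and $kT_+\le2qk\eps^{-p_0}$.
\item Since $\alpha<p/2$, we have $\alpha<\vartheta p$ for $\vartheta$ close to $1/2$. Then
\[
\sum_TT^\alpha\eps_T^{-p}=q^\alpha\eps^{-p}\sum_T(T/q)^{\alpha-\vartheta p}\lesssim q^\alpha\eps^{-p}.
\]
\item Since $\vartheta p_0<1$, we have $\sum_TT\eps_T^{-p_0}\lesssim q(\delta/\eps)^{2-2\vartheta p_0}\eps^{-p_0}=q\eps^{-p'}$, where $p'$ depends continuously on $\vartheta$. At $\vartheta=1/2$, using $2-p=2\gamma/s$,
\[
p'=2-\beta\gamma/s=p-(\beta-2)\gamma/s<p .
\]
So $p'<p$ for $\vartheta$ close to $1/2$. By Young's inequality, $C_q\eps^{-p'}\le\eps^{-p}+C_q'\le\eps^{-p}+C_q'k\eps^{-p_0}$.
\end{enumerate}
A value of $\vartheta$ depending only on $d$ satisfies both (b) and (c). This completes the induction.
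\end{proof}

\section{Upper Bound on the Minimal Norm}\label{app:upper}

As in \citet{RZ}, we interpolate by a sum of bumps whose widths follow the nearest-neighbor distances. The work lies in representing this sum cheaply with three layers.

\subsection{A Shared First Layer}

Let $\mu$ be the equal mixture of the following distributions on neurons $\varphi(x)=\sigma(\omega\cdot x-b)$:
\begin{itemize}
\item $\omega$ uniform on the unit sphere and $b$ uniform on $[-\sqrt d,\sqrt d]$;
\item for each $i\le d$, $\omega=e_i$ and $b$ uniform on the same interval;
\item the point masses at the neurons equal to $1,x_1,\dots,x_d$ on $\Omega$.
\end{itemize}
Let $[g]$ be the least value of $\|a\|_{L^2(\mu)}$ over all representations $g=\int a(\varphi)\varphi\,d\mu(\varphi)$ on $\Omega$. For smooth compactly supported functions $u$ on $\R$ and $g$ on $\R^d$,
\begin{equation}\label{eq:sob}
[x\mapsto u(x_i)]\lesssim\|u\|_{C^2},\qquad [g]\lesssim\|g\|_{H^{(d+3)/2}(\R^d)}.
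\end{equation}
Bounds of this kind are standard \citep{Petrushev,Bach}, and the proof is short. Taylor's formula on $[-\sqrt d,\sqrt d]$ writes $u(z)$ as an affine function plus $\int_{-\sqrt d}^{\sqrt d} u''(b)\sigma(z-b)\,db$, which gives the first bound. Fourier inversion in polar coordinates gives $g(x)=\int u_\omega(\omega\cdot x)\,d\omega$ with $\widehat{u_\omega}(\tau)=C|\tau|^{d-1}\widehat g(\tau\omega)$. Moreover
\[
\int\|u_\omega\|_{H^2(\R)}^2\,d\omega\lesssim\int|\xi|^{d-1}(1+|\xi|^4)|\widehat g(\xi)|^2\,d\xi .
\]
Applying Taylor's formula to each $u_\omega$ gives the second bound.

Let $\cK$ be the uniform closure of $\conv\{\pm\sigma(g):[g]\le1\}$.

\begin{lem}\label{lem:K}
\begin{enumerate}[(a)]
\item On any finite subset of $\Omega$, each $f\in\cK$ coincides with an element of $C\cF_L$, for every $L\ge3$.
\item If $\|g_i\|_\infty\le2$ and $[g_i]\le S$ for $i=0,\dots,d$, where $S\ge1$, then $g_0g_1\cdots g_d\in CS\cK$.
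\end{enumerate}
\end{lem}

\begin{proof}
(a) Approximate $f$ by a finite sum $\sum_j\lambda_j\sigma(g_j)$ with $\sum_j|\lambda_j|\le1$ and $[g_j]\le1$. Sample $N$ neurons from $\mu$ and divide them by $C\sqrt N$ to form $h\in\cH_1$. By the law of large numbers, for large $N$ all the $g_j$ are approximated on the finite set by functions $2Cw_j\cdot h$ with $|w_j|\le1$. Use $\sqrt{|\lambda_j|}\,w_j$ as the rows of the second layer and $\operatorname{sign}(\lambda_j)\sqrt{|\lambda_j|}$ as the output weights. This approximates $f$ on the finite set, to any accuracy, by an element of $2C\cF_3$.

Running two networks in parallel shows that $\cF_3+\cF_3\subset2^{3/2}\cF_3$. The restrictions of $\cF_3$ to the finite set span all functions on it, so they contain a neighborhood of $0$. A small residual can therefore be removed by adding one more element of $\cF_3$. Finally, $f=\sigma(f)-\sigma(-f)$ gives $\cF_l\subset2\cF_{l+1}$.

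(b) By polarization, the product is a fixed linear combination of the functions $(\sum_i\pm g_i)^{d+1}$. For $|z|\le2d+2$,
\[
z^{d+1}=d(d+1)\int_0^{2d+2}b^{d-1}\big(\sigma(z-b)+(-1)^{d+1}\sigma(-z-b)\big)\,db .
\]
It remains to note that $[\sum_i\pm g_i-b]\lesssim S$.
\end{proof}

\subsection{Sums of Bumps}

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[0,1]$ and is supported in $(-\frac12,\frac32)$. For an integer $M\ge1$ and $z\in\mathbb Z^d$, put $\chi_z(x)=\prod_i\chi(Mx_i-z_i)$. Let $w=\lceil M^{1-4/(d+3)}\rceil$, and write $z=wa+u$ with $u\in\{0,\dots,w-1\}^d$. The grid cells $(z+[0,1]^d)/M$ with a common value of $a$ form a \emph{block}. A block has volume $O(M^{-2p_0})$.

\begin{lem}\label{lem:bumps}
Let $(y_z)$ be supported on $\{0,\dots,M-1\}^d$, and let $S=\max_a(\sum_uy_{wa+u}^2)^{1/2}$. Then $\sum_zy_z\chi_z\in CM^2S\cK$.
\end{lem}

\begin{proof}
Splitting into $3^d$ sums, we may restrict $a$ to one residue class modulo $3$ in $\{0,\dots,\lceil M/w\rceil-1\}^d$. Consider the sign tensors $s_0(a)\prod_{i=1}^ds_i(u_i)$, where $s_0,\dots,s_d$ are arbitrary $\pm1$-valued functions. Given an array $(\zeta_{a,u})$, choose $s_1,\dots,s_d$ at random and then $s_0$ optimally. As in Littlewood's mixed-norm inequality, $d$ applications of Khintchine's inequality give
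\[
\max_{s_0,\dots,s_d}\sum_{a,u}\zeta_{a,u}s_0(a)\prod_is_i(u_i)\ge\sum_a\E\Big|\sum_u\zeta_{a,u}\prod_is_i(u_i)\Big|\ge2^{-d/2}\sum_a\Big(\sum_u\zeta_{a,u}^2\Big)^{1/2}.
\]
By duality, $y$ is $2^{d/2}S$ times a convex combination of sign tensors.

It remains to treat one sign tensor. Let $\tilde\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac32]$ and supported in $(-1,2)$. Put
\[
g_0(x)=\sum_as_0(a)\prod_i\tilde\chi(Mx_i/w-a_i),\qquad g_i(x)=\sum_{a_i,u_i}s_i(u_i)\chi(Mx_i-wa_i-u_i).
\]
The terms of $g_0$ have disjoint supports, and $g_0=s_0(a)$ on the support of $\chi_{wa+u}$. So the bump sum with the sign tensor as coefficients equals $g_0g_1\cdots g_d$. All factors are bounded by $2$, and \eqref{eq:sob} gives $[g_i]\lesssim M^2$ for $i\ge1$. The function $g_0$ is supported in $[-1,3]^d$, and its derivatives of order $k$ are $O((M/w)^k)$. Hence $[g_0]\lesssim(M/w)^{(d+3)/2}\le M^2$. Now apply Lemma~\ref{lem:K}(b).
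\end{proof}

\subsection{Separation of the Inputs}\label{app:sep}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
In this proof distances are measured in $\ell_\infty$, and constants may depend on $C_\rho$. Let $r_i$ be the distance from $X_i$ to the nearest other input, and let $M_j=2^j\lceil n^{1/d}\rceil$. The \emph{level} of $X_i$ is the least $j\ge0$ with $r_i\ge2/M_j$. Some $r_i$ is below $n^{-1/4}$ with probability $O(n^{2-d/4})=O(n^{-1/4})$. Otherwise, only levels with $M_j\le4n^{1/4}$ occur.

To a point $X_i$ of level $j$ attach $Y_i\chi_z$, where $z$ indexes a cell of the $M_j$-grid containing $X_i$. This bump equals $Y_i$ at $X_i$ and vanishes at all other inputs. The sum $f$ of these bumps therefore interpolates the data.

We claim that, with probability $1-O(1/n)$, each block of each of these grids contains
\begin{equation}\label{eq:count}
O\big(2^{-jd}nM_j^{-2p_0}+\log n\big)
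\end{equation}
points of the corresponding level $j$. Fix a block, and let $U$ be its $4/M_j$-neighborhood. By the Chernoff bound, $U$ contains at most $N=\lceil C(nM_j^{-2p_0}+\log n)\rceil$ inputs. This settles $j=0$.

For $j\ge1$, reveal the inputs in order. Call an input a \emph{collision} if it falls within $4/M_j$ of an earlier input that was among the first $N$ to land in $U$. Given the past, this has probability at most $C_\rho N(8/M_j)^d\lesssim N2^{-jd}/n$. The number of collisions is thus dominated by a binomial variable, and is $O(N2^{-jd}+\log n)$. Each point of level $j$ in the block has another input within $4/M_j$. Both lie in $U$, so the later of the two is a collision. Points of level $j$ are $2/M_j$-separated, so each collision accounts for $O(1)$ of them. There are polynomially many blocks, and a union bound with large enough constants proves \eqref{eq:count}.

Apply Lemma~\ref{lem:bumps} at each level. We get $f\in S\cK$ with
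\[
S\lesssim\sum_{j:\,M_j\le4n^{1/4}}M_j^2\big(2^{-jd}nM_j^{-2p_0}+\log n\big)^{1/2}
\lesssim\sqrt n\sum_{j\ge0}2^{-jd/2}M_j^{\gamma}+\sqrt{n\log n}\lesssim n^{\frac12+\frac\gamma d}=n^{1/p}.
\]
Lemma~\ref{lem:K}(a) turns $f$ into an interpolant in $Cn^{1/p}\cF_L$.
\end{proof}

\end{document}
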